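# Bilinear plasticity that never stalls obeys a least-action equation: a sharp look-ahead law for real-time learning with slow neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuronal least-action principle postulates that dendritic errors obey Euler–Lagrange equations, and it achieves real-time learning by cancelling the memory of the neurons. We ask whether the postulate can be avoided, and what real-time learning costs when the memory is kept. We consider recurrent rate networks, linearized about an exact solution, and plasticity rules that are linear in the output error and in the presynaptic rates. If such a rule has a task-independent bound on its accumulated error, then its error signals, after a constant recombination, satisfy the Euler–Lagrange equations at every hidden neuron. If it merely never stalls, a hierarchical version holds.

This yields a sharp law. Let $\nu$ be the number of output derivatives, counting the zeroth, needed to determine the network state. A causal rule without eligibility traces that never stalls exists if and only if it may differentiate the output error $2\nu-2$ times. In generic nonlinear networks with $n$ neurons and $p$ outputs, a deterministic rule with $k$ derivatives and $q$ traces per synapse needs $k+q+1$ of order at least $n/p$.

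Finally, we give a local, trace-free least-action rule that trains hidden recurrent weights in real time. Under uniform observability and persistent excitation, it converges exponentially from nearby weights at every learning rate, whether or not the network has fading memory.

## Introduction

Physics usually takes least action as its starting point. Helmholtz (1887) reversed the question and asked what a system must be like to obey such a principle. For neuronal circuits the reverse question is especially pressing, because evolution selects circuits that learn and has no reason to prefer variational ones.

Senn *et al.* (2024) postulated a neuronal least-action (NLA) principle. Its Euler–Lagrange equations propagate somato-dendritic mismatch errors, and local plasticity then performs gradient descent at every moment. Two questions remain. The first is whether quite different error signals would serve equally well. The second concerns memory. The theory works because prospective firing undoes membrane integration (see also Haider *et al.*, 2021), and its authors name longer temporal processing as an open challenge.

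Later work has pursued this challenge. Generalized and variational latent equilibrium keep slow neurons and replace their discounted future errors by a look-ahead (Ellenberger *et al.*, 2024; Brandt *et al.*, 2026). This approximates backpropagation through time (BPTT), without a guarantee of convergence. Zucchet *et al.* (2025) prove that prospective neurons track instantaneous errors, and combine them with slow neurons in simulations. Eligibility traces give exact gradients with $n$ traces per synapse (Williams & Zipser, 1989) and approximate ones with a few (Murray, 2019; Bellec *et al.*, 2020). Echo learning is exact for Hamiltonian networks but needs a second phase (Dauphin & Pourcel, 2026).

A brain need not compute gradients, however. Here we ask only that plasticity not come to rest while a removable error remains. For bilinear rules, this requirement already brings back the Euler–Lagrange equations, and with them a precise price for memory.

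We first define the class of rules and derive the necessity of least-action errors. We then determine the look-ahead that real-time learning requires, and how far traces can replace it. Last, we formulate a least-action principle for nonlinear networks with hidden memory. All proofs are in the Methods.

## Results

### Slow neurons and their Euler–Lagrange equations

We consider $n$ neurons with voltages $u$, a smooth activation function $\rho$ and time constants $\tau=\mathrm{diag}(\tau_i)$. They receive afferent rates $r$ and an external current $I$,

$$\tau\dot u=-u+W\rho(u)+W_{\rm in}r+I. \tag{1}$$

There are $p$ output neurons, selected by the subscript $o$. The others are hidden. The mismatch error is the difference between the two sides of Eq. 1, and the action is half its squared norm integrated over time. Stationarity with respect to the hidden voltages requires the mismatch $\lambda$ to satisfy

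$$\lambda_i-\tau_i\dot\lambda_i=\rho'(u_i)\sum_l W_{li}\lambda_l\qquad\text{for every hidden } i. \tag{2}$$

For $\tau_i>0$ this is the adjoint equation of BPTT (compare Brandt *et al.*, 2026). A neuron whose integration is cancelled by prospective coding behaves as if $\tau_i=0$, and Eq. 2 is then the NLA error equation.

Theorem 1 allows such instantaneous neurons, provided that $1-W\,\mathrm{diag}\,\rho'$ restricted to them is invertible. Theorems 2 and 3 assume that all $\tau_i>0$.

### Tasks, bilinear plasticity and stalling

We test a rule on a simple class of problems. A teacher network differs from the student only in the weights of $n$ afferents, by the matrix $V=W^*_{\rm in}-W_{\rm in}$. Both networks start each trial in the same state.

A trial consists of a smooth teacher trajectory $u^*$ on $[0,T]$, called its *context*, and signed afferent rates $r\in\mathcal X=C_c^\infty((0,T);\mathbb R^n)$. The current $I$ allows the two to be chosen independently. Contexts come from a fixed family, and a context is *steady* if $u^*$ is constant.

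Let $D=\mathrm{diag}\,\rho'(u^*)$ be the gains and $\xi=Vr$ the missing current. To first order in $V$, the difference $w=u^*-u$ and the output error $e^*$ obey

$$\mathscr Aw:=\tau\dot w+w-WDw=\xi,\qquad w(0)=0,\qquad e^*=w_o=:G\xi. \tag{3}$$

A current is *visible* if $G\xi\ne0$. Theorems 1 and 2 concern this linearization, with Eq. 2 evaluated at $u^*$.

A rule is *bilinear* if the weight change it produces in a trial is proportional to

$$\int_0^T e\,r^{\rm T}dt,\qquad e=Be^*. \tag{4}$$

Here $B$ is any linear map from output errors to integrable $\mathbb R^n$-valued signals. It may be acausal and may depend on the network and the context. It may not otherwise depend on $r$ or on the remaining trials. To first order, this class contains BPTT and its truncations, feedback alignment (Lillicrap *et al.*, 2016), the trace rules cited above, and prospective error propagation with fixed feedback weights.

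A *task* is a finite list of trials, indexed by $\alpha$. Its cost, its summed update and the resulting slow learning dynamics are

$$C(V)=\tfrac12\sum_\alpha\|G_\alpha Vr_\alpha\|^2,\qquad \Delta(V)=\sum_\alpha\int_0^T e_\alpha r_\alpha^{\rm T}dt,\qquad \frac{dV}{ds}=-\Delta(V). \tag{5}$$

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for Euclidean and Frobenius norms. The cost is a convex quadratic with minimum zero.

We call a rule *sound* if it never stalls: on every task, $\Delta(V)=0$ implies $C(V)=0$. Any rule that always drives the cost to zero is sound.

A rule is *uniformly sound* if $C(V)\le\kappa|V||\Delta(V)|$ with $\kappa$ independent of the task. This holds whenever $\int_0^\infty C\,ds$ is bounded by a task-independent multiple of $|V(0)|^2$ (Methods). For gradient descent that multiple is $1/4$.

### A rule that never stalls propagates least-action errors

For a constant $n\times n$ matrix $P$, define

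$$Q_P(\xi)=\int_0^T\xi^{\rm T}Pe\,dt,\qquad e=BG\xi. \tag{6}$$

This is the correlation between the missing current and the recombined errors that it evokes.

**Theorem 1 (necessity of least-action errors)** *Consider any bilinear rule and any family of contexts. The matrices below are the same at all times and in all contexts.*

*(i) The rule is uniformly sound if and only if some $P$ satisfies $Q_P(\xi)\ge\|G\xi\|^2$ for all $\xi$. In that case $Pe$ solves Eq. 2 for every $\xi$. The matrix $P$ is invertible if, for each vector $v\neq0$, some current $\phi(t)v$ is visible in some context.*

*(ii) The rule is sound if and only if there are $P_1,\dots,P_l$, with $l\le n^2$, such that for every visible $\xi$ the list $Q_{P_1}(\xi),\dots,Q_{P_l}(\xi)$ has a nonzero entry and its first nonzero entry is positive. If that entry has index $a$, then $P_ae$ is a nonzero solution of Eq. 2.*

*(iii) If no $P\ne0$ makes $Pe$ solve Eq. 2 for all $\xi$ and all contexts, then on some task the cost grows exponentially from arbitrarily small $V(0)$.*

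Equation 2 is understood weakly when $e$ is not differentiable.

A uniformly sound rule may thus choose how to process the error at the outputs, and it may mix the resulting signals by a constant matrix. It has no other freedom in passing errors through hidden neurons. No objective function for the rule was assumed.

### The price of memory in look-ahead and traces

A *real-time rule* with look-ahead order $k\ge0$ and $q$ traces per synapse has the form

$$\dot W_{{\rm in},ij}\propto b_i\,r_j+c_i^{\rm T}z_{ij},\qquad \dot z_{ij}=F_i(t)z_{ij}+h_i(t)r_j,\qquad z_{ij}(0)=0\in\mathbb R^q. \tag{7}$$

Each learning signal $b_i$ or $c_i$ is a causal expression

$$\sum_{a=0}^k\beta_a(t)\,\frac{d^ae^*}{dt^a}(t)+\int_0^t\beta(t,t')e^*(t')\,dt'. \tag{8}$$

All coefficients are smooth and deterministic, and may depend arbitrarily on the network and the context. Equation 8 places no bound on the size or memory of the error circuit and does not require it to be local. It only limits the number of differentiations. Every real-time rule is bilinear.

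The relevant property of the network is how quickly a hidden perturbation shows at the outputs. If $\mathscr Aw=0$, the $a$-th derivative of $w_o$ equals $O_a(t)w(t)$, where

$$O_0w=w_o,\qquad O_{a+1}=\dot O_a+O_a\tau^{-1}(WD-1).$$

The *observability index* $\nu$ is the least number for which the stacked matrices $O_0,\dots,O_{\nu-1}$ have rank $n$ (Silverman & Meadows, 1967). Always $\nu\ge\lceil n/p\rceil$. Equality holds for generic $W$ in a steady context with nonzero gains, since it holds for $p$ chains of nearly equal length.

**Theorem 2 (look-ahead law)** *Suppose the observability index equals $\nu<\infty$ at all times in all contexts of the family.*

*(i) A sound real-time rule without traces and with look-ahead order $k$ exists if and only if*

$$k\ge2\nu-2. \tag{9}$$

*(ii) For each $m=0,\dots,\nu-1$, a real-time rule with $k=2(\nu-1-m)$ and $q=pm$ drives the cost to zero on every task. In steady contexts $q=m$ suffices.*

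*(iii) Suppose also that the time constants are distinct, that all minors of $W$ are nonzero, and that the family contains steady contexts whose gains fill an open subset of $\mathbb R^n$. Then every sound real-time rule satisfies*

$$(2p+1)\,q+p\left(\lfloor k/2\rfloor+1\right)\ge n. \tag{10}$$

The lower bounds carry over to every larger family of contexts. Below them, some finite set of smooth trials has a positive error and an update that is exactly zero.

When $\nu=\lceil n/p\rceil$, parts (ii) and (iii) determine the number of traces within a factor of three if there is one output, or if the contexts are steady. For many outputs and time-varying contexts, a gap depending on $p$ remains.

As a numerical illustration, take the network sizes used by Senn *et al.* (2024), but make all neurons slow. With 96 neurons and 56 outputs, generically $\nu=2$, and two derivatives suffice. An observable network with 510 neurons and 10 outputs needs at least 100.

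**A chain of two neurons.** Having enough derivatives does not by itself make a rule work. Let a linear hidden neuron $h$ drive a linear output neuron with unit weight, with $\tau=1$, and write $\mathscr L=1+d/dt$. The prospective errors of generalized latent equilibrium, for neurons without look-ahead in their rates, are $e_o=\mathscr Le^*$ and $e_h=\mathscr Le_o$. Take the two afferent rates

$$r=(\cos t+\cos7t,\ \sin t+\sin7t).$$

For this periodic input, the exact solution is exponentially unstable under the averaged learning dynamics (Methods).

Theorem 2(ii) instead gives $e_h=\mathscr Le^*$ and $e_o=e_h-\dot e_h$. These errors have the same look-ahead order, solve Eq. 2, and learn every task.

### A least-action principle for networks with memory

The rules of Theorem 2(ii) are causal but need not be local in space. We now obtain a local rule for the full nonlinear network, with plastic recurrent weights and a finite learning rate.

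Set $I=0$, $\mathsf W=(W_{\rm in},W)$ and $\mathsf r=(r,\rho(u))$. Each neuron holds *look-ahead voltages* $u^{[0]},\dots,u^{[\nu]}$. These are independent variables that stand for its voltage and the derivatives of that voltage, like the generalized coordinates of Friston *et al.* (2008). At the outputs they are clamped to the target and its derivatives. We collect the hidden ones in a vector $\mathbf h$.

Let $\mathsf r^{[a]}$ be the $a$-th derivative of the rates. For a network neuron it is computed by the chain rule from that neuron's own look-ahead voltages. Define

$$e^{[a]}=\tau u^{[a+1]}+u^{[a]}-\mathsf W\mathsf r^{[a]},\qquad L=\tfrac12\sum_{a=0}^{\nu-1}|e^{[a]}|^2. \tag{11}$$

The NLA dynamics and plasticity for this Lagrangian are

$$\mathscr L\,\frac{\partial L}{\partial\mathbf h}=0,\qquad \dot{\mathsf W}=\eta\sum_{a=0}^{\nu-1}e^{[a]}\,\mathsf r^{[a]\,\rm T}. \tag{12}$$

Plasticity may be restricted to any set of synapses, with the others held at their correct values. Each synapse uses only present pre- and postsynaptic quantities. As in the original principle, errors return through transposed weights, and we start in the moving equilibrium $\partial L/\partial\mathbf h=0$.

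**Theorem 3 (real-time learning of hidden dynamics)** *Let the target be the output of a bounded trajectory $u^*(t)$, $t\ge0$, of a teacher with weights $\mathsf W^*$ and rates $\mathsf r^*$. Let the smooth inputs be bounded together with each of their derivatives. Assume:*

*(a) Uniform observability. The smallest singular value of the stacked matrices $O_0(t),\dots,O_{\nu-1}(t)$, as a map on $\mathbb R^n$, is bounded away from zero.*

*(b) Persistent excitation. There are $T_0,c>0$ such that, for every $V$ supported on the plastic synapses, every solution of $\mathscr Aw=V\mathsf r^*$ has $\int|w_o|^2dt\ge c|V|^2$ on every interval of length $T_0$.*

*Then for every $\eta>0$ there is a neighborhood of $\mathsf W^*$ from which:*

*(i) The moving equilibrium near the teacher's look-ahead voltages exists at all times, and plasticity is exact gradient descent on its Lagrangian at every moment, $\dot{\mathsf W}=-\eta\,dL/d\mathsf W$.*

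*(ii) $\mathsf W(t)$ converges exponentially to $\mathsf W^*$.*

*(iii) If the supplied inputs, targets and their derivatives carry smooth errors of sufficiently small size $\delta$, then $\limsup_{t\to\infty}|\mathsf W-\mathsf W^*|=O(\delta)$.*

No stability of the teacher trajectory is assumed, so its memory need not fade. Hypothesis (b) says that no change of the hidden state can imitate a change of the weights. The rule uses $\nu$ derivatives of the target and $\nu-1$ of the rates, in total one more than the threshold in Eq. 9.

## Discussion

We have shown that, among bilinear rules, the error equation of the least-action principle follows from the requirement that learning never stall. The equation holds for a single constant recombination when this requirement is uniform over tasks, and hierarchically otherwise. For slow neurons it implies that the look-ahead needed for trace-free learning is set by observability. The duration of the memory does not enter Eq. 9.

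The work draws on three lines of research. The first argues that effective plasticity must be related to gradients (Richards & Kording, 2023; Shoji *et al.*, 2024). Those arguments assume that a loss decreases, and the metric they produce can depend on the task and the weights. Theorem 1 assumes no descent and gives constant matrices, so it constrains the circuit itself.

The second is control theory. Passivity, of which $Q_P\ge0$ is an instance, is a classical sufficient condition for stable adaptation (Anderson *et al.*, 1986). Our separation argument is in the spirit of the lossless S-procedure and of converse passivity theorems (Megretski & Treil, 1993; Khong & van der Schaft, 2018). Its lexicographic form goes back to Hausner & Wendel (1952). What we add is that sums over ordinary trials suffice for the separation, and that hidden neurons turn the resulting inequality into Eq. 2 and then into Eqs 9 and 10.

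The third is the elimination of hidden states by differentiation. Our constructions use parity relations (Chow & Willsky, 1984), generalized coordinates (Friston *et al.*, 2008) and the standard excitation argument (Anderson, 1977). Theorem 2 shows that the derivatives these methods need cannot be avoided by any sound trace-free rule of the form in Eqs 7 and 8.

The results have limits. Theorems 1 and 2 are first-order, worst-case statements about slow learning, and a rule that is not sound may still do well on natural tasks. Error circuits that adapt to the input statistics, as in Brandt *et al.* (2026), fall outside the class. Replay and random perturbations fall outside Eq. 7, although Theorem 1 applies to their mean update when it is bilinear. Theorem 3 requires a realizable target and nearby initial weights, and high derivatives are sensitive to noise.

Within these limits, the results suggest a constraint on cortical organization. A circuit with a few orders of look-ahead and a few traces per synapse can reliably train only a few slow neurons per teaching signal. High-dimensional targets, such as the prediction of sensory input, would be one way to meet this constraint.

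## Methods

### Proving Theorem 1 (necessity of least-action errors)

**Accumulated error and uniform soundness.** Suppose that $\int_0^\infty C(V(s))\,ds\le\kappa|V(0)|^2$ for all solutions of Eq. 5. By linearity, $V'=dV/ds$ is also a solution. Since $C$ is a nonnegative quadratic form, the Cauchy–Schwarz inequality gives

$$C(V(0))\le2\Big(\int_0^\infty C(V)\,ds\int_0^\infty C(V')\,ds\Big)^{1/2}\le2\kappa\,|V(0)|\,|\Delta(V(0))|.$$

**Tasks generate a convex cone.** Put $S(\xi)=\int_0^Te\,\xi^{\rm T}dt$, so that $Q_P=\mathrm{tr}(PS)$. For every task,

$$\Delta(V)V^{\rm T}=\sum_\alpha S_\alpha(Vr_\alpha). \tag{13}$$

Conversely, every finite sum $\sum_\alpha S_\alpha(\xi_\alpha)$ is the update $\Delta(1)$, at the identity matrix, of the task with $r_\alpha=\xi_\alpha$. Because $S(c\xi)=c^2S(\xi)$, such sums form a convex cone. Invisible currents have $S=0$. Hence the rule is sound exactly when no nonempty sum over visible currents vanishes.

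**Positivity implies Eq. 2.** Suppose $Q_P\ge0$ on a subspace of $\mathcal X$ that contains all invisible currents, and let $\xi$ belong to it. For any $w\in\mathcal X$ with $w_o=0$, the response to the current $\mathscr Aw$ is $w$ itself. This current is therefore invisible, and adding it to $\xi$ leaves $e$ unchanged. For all real $c$,

$$0\le Q_P(\xi+c\,\mathscr Aw)=Q_P(\xi)+c\int_0^T(Pe)^{\rm T}\mathscr Aw\,dt.$$

It follows that

$$\int_0^T(Pe)^{\rm T}\mathscr Aw\,dt=0\qquad\text{for all }w\in\mathcal X\text{ with }w_o=0. \tag{14}$$

This is the weak form of Eq. 2.

**(i)** Take the convex hull of all $S(\xi)$ with $\|G\xi\|=1$, over all contexts. Each of its elements is the update $\Delta(1)$ of a task with $C(1)=1/2$. Uniform soundness keeps the hull at distance at least $1/(2\kappa\sqrt n)$ from zero. Strict separation gives a matrix $P$ with $\mathrm{tr}(PS)\ge1$ on the hull. By scaling, $Q_P(\xi)\ge\|G\xi\|^2$ for all $\xi$, and Eq. 14 applies.

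Conversely, this inequality and Eq. 13 give $2C(V)\le|P||V||\Delta(V)|$. Finally, if $v^{\rm T}P=0$, then $Q_P(\phi v)=0$, so every current $\phi v$ is invisible. This proves the statement on invertibility.

**(ii)** Let the rule be sound, and set $\mathcal X^1=\mathcal X$ in each context. Given subspaces $\mathcal X^a$, let $\mathcal K_a$ be the cone of nonempty sums of $S(\xi)$ over visible $\xi\in\mathcal X^a$, taken across all contexts. Stop if it is empty.

Otherwise $\mathcal K_a$ is convex and avoids zero. There is then a functional $\mathrm{tr}(P_a\,\cdot)$ that is nonnegative on $\mathcal K_a$ and not identically zero on its span. So $Q_{P_a}$ is a nonnegative quadratic form on $\mathcal X^a$. Its zero set is a subspace $\mathcal X^{a+1}$ that contains the invisible currents.

The span of $\mathcal K_{a+1}$ is strictly smaller than that of $\mathcal K_a$. After $l\le n^2$ steps no visible current remains, which is the stated property. Equation 14 holds for $P_a$ and all $\xi\in\mathcal X^a$, and $Q_{P_a}(\xi)>0$ implies $P_ae\ne0$.

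For the converse, a sum of lists whose first nonzero entries are positive cannot be zero.

**(iii)** By Eq. 14, no $P\ne0$ has $Q_P\ge0$ throughout. The cone of all updates $\Delta(1)$ therefore lies in no half-space, and so is the whole matrix space. Choose a task with $\Delta(1)=-1$. Its cost at $V=1$ is positive, because its update is nonzero. For any $\varepsilon>0$, $V(s)=\varepsilon\exp(s)\,1$ solves Eq. 5. ∎

### Proving Theorem 2: the lower bounds

Put $j=\lfloor k/2\rfloor+1$, so that $2j>k$. Suppose a sound rule violates Eq. 9 or Eq. 10. Since $\nu\ge n/p$, one of two cases holds:

- **Case A:** $q=0$ and $j<\nu$.
- **Case B:** $q\ge1$, the hypotheses of (iii) hold, and $(2p+1)q+pj<n$.

Take $P_a$ and $\mathcal X^a$ from the proof of Theorem 1(ii). In case A, fix any context. In case B, fix a steady context whose $n-p$ hidden gains are algebraically independent over the countable field $\mathbb F$ generated by the entries of $W,\tau,P_1,\dots,P_l$. Every open set contains such gains.

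We construct a visible current in $\mathcal X^{l+1}$, which is a contradiction.

**Step 1: the error of a real-time rule.** Let $\Psi_i$ be a fundamental matrix of $F_i$, and set $H_i=\Psi_i^{-1}h_i$. Solving for the traces and exchanging integrals puts Eq. 7 into the form of Eq. 4, with

$$e_i(t)=\Big[b_i(t)-H_i(t)^{\rm T}\!\int_0^t\Psi_i^{\rm T}c_i\,dt'\Big]+H_i(t)^{\rm T}\ell_i,\qquad \ell_i=\int_0^T\Psi_i^{\rm T}c_i\,dt'. \tag{15}$$

The bracket is causal. It is bounded by a constant times the supremum, up to time $t$, of $e^*$ and its first $k$ derivatives.

Each derivative of $G\xi$ is a smooth-kernel Volterra integral of $\xi$ plus a differential expression in $\xi$. Since $\xi$ has compact support, integration by parts gives $\ell_i=\int_0^T\psi_i\xi\,dt$ for smooth $q\times n$ matrices $\psi_i(t)$.

**Step 2: a family of test currents.** Impose on a vector $v$ the conditions

$$O_b(t)v=0\quad(b<j),\qquad\text{and in case B also}\qquad\psi_i(t)\tau v=0\quad(i\le2p+1).$$

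In both cases they have rank below $n$ at every time. On an open interval where this rank is maximal, the solutions form a smooth bundle. We can therefore choose a smooth nonvanishing solution $v(t)$ on an interval $J\subset(0,T)$. Let

$$\mathcal Y=\{\phi\,\tau v:\ \phi\in C_c^\infty(J)\}.$$

Let $\Phi(t,t')$ be the propagator of $\mathscr Aw=0$, and put $g(t,t')=(\Phi(t,t')v(t'))_o$. Then

$$G(\phi\tau v)(t)=\int_0^tg(t,t')\phi(t')\,dt',\qquad \partial_t^bg(t,t')\big|_{t=t'}=O_b(t')v(t'). \tag{16}$$

The derivatives on the right vanish for $b<j$. They do not all vanish for $b<\nu$, so $\mathcal Y$ contains a visible current.

We show by induction that $\mathcal Y\subset\mathcal X^a$ for all $a$. Assume this for some $a\le l$. Then $\lambda=P_ae$ solves Eq. 2 for every current in $\mathcal Y$.

**Step 3: $\lambda$ vanishes before the current starts.** Let $\phi$ vanish before $t_0$. In case A, causality gives $\lambda=0$ on $(0,t_0)$.

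In case B, Eq. 15 and the choice of $v$ give $e_1=\dots=e_{2p+1}=0$ on that interval. So $\lambda(t)$ lies in a fixed subspace $E$, defined over $\mathbb F$, of dimension at most $n-2p-1$. We claim that no $\sigma\in\mathbb C$ and nonzero $x$ in the complexification of $E$ satisfy

$$(1-\sigma\tau_i)x_i=D_i(W^{\rm T}x)_i\qquad\text{for all hidden }i. \tag{17}$$

Suppose they do. Normalize one coordinate of $x$ to 1, and let $d$ be the transcendence degree of $\mathbb F(\sigma,x)$ over $\mathbb F$. Let $Z$ be the set of hidden $i$ with $(W^{\rm T}x)_i=0$. Equation 17 places all other hidden gains in $\mathbb F(\sigma,x)$, so

$$d\ge n-p-|Z|.$$

Membership in $E$ gives $d\le n-2p-1$, and hence $|Z|\ge p+1$.

On the other hand, for $i\in Z$ either $x_i=0$ or $\sigma=1/\tau_i$. The latter occurs for at most one $i$. Since all minors of $W$ are nonzero, the conditions on $x_i$ and $(W^{\rm T}x)_i$ confine $x$ to a subspace over $\mathbb F$ of dimension $n-2|Z|$, or of dimension $n-2|Z|+1$ with $\sigma\in\mathbb F$. Either way $d\le n-2|Z|$, which gives $|Z|\le p$. This contradiction proves the claim.

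Equation 17 and the equations of $E$ thus form a polynomial matrix in $\sigma$ with full column rank at every complex $\sigma$. By the Smith normal form, it has a polynomial left inverse. Substituting $d/dt$ for $\sigma$ shows that $\lambda=0$ on $(0,t_0)$.

**Step 4: short pulses have small $Q$.** Let $\phi$ be supported in a window $[t_0,t_0+\varepsilon]$ within a fixed compact part of $J$, with $b$-th derivative $O(\varepsilon^{-b})$ for each $b\ge0$. The following estimates are uniform in $t_0$.

By Eq. 16, the $b$-th derivative of $e^*$ is $O(\varepsilon^{j+1-b})$ on the window. The bracket in Eq. 15 therefore contributes $O(\varepsilon^{j+1-k})$ to $\lambda$. The remaining contribution to $\lambda$ has uniformly bounded derivatives of every order and, by Step 3, vanishes before $t_0$. By Taylor's theorem it is smaller than every power of $\varepsilon$ on the window. Thus $\lambda=O(\varepsilon^{j+1-k})$ there.

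Now represent the current as $\phi\tau v=\mathscr Aw$, using the backward solution

$$w(t)=-\int_t^T\Phi(t,t')v(t')\phi(t')\,dt'.$$

This $w$ vanishes after the window, and $\lambda$ vanishes before it. Split $w$ into its hidden and output parts. The hidden part may be cut off near time zero, where $\lambda=0$, so by Eq. 14 it contributes nothing to $\int\lambda^{\rm T}\mathscr Aw\,dt$. For the output part, Eq. 16 gives $w_o=O(\varepsilon^{j+1})$ and $\dot w_o=O(\varepsilon^j)$ on the window. Therefore

$$Q_{P_a}(\phi\tau v)=O\big(\varepsilon\cdot\varepsilon^{j+1-k}\cdot\varepsilon^j\big)=O\big(\varepsilon^{2j+2-k}\big). \tag{18}$$

**Step 5: adding the pulses.** A smooth partition of unity splits any fixed $\phi\in C_c^\infty(J)$ into $O(1/\varepsilon)$ such pulses. Since $\sqrt{Q_{P_a}}$ is a seminorm on $\mathcal X^a$,

$$\sqrt{Q_{P_a}(\phi\tau v)}=O\big(\varepsilon^{j-k/2}\big).$$

Letting $\varepsilon\to0$ gives $\mathcal Y\subset\mathcal X^{a+1}$. This completes the induction, and proves (iii) and the necessity in (i). ∎

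### Proving Theorem 2: the matching rules

**Eliminating the hidden state.** Differentiate $\mathscr Aw=f$ formally $\nu-1$ times. This defines a linear map from $\mathbf w=(w^{[0]},\dots,w^{[\nu]})$ to $\mathbf f=(f^{[0]},\dots,f^{[\nu-1]})$. Solving recursively expresses $\mathbf w$ through $w^{[0]}$ and $\mathbf f$. In particular,

$$w_o^{[a]}=O_aw^{[0]}+\sum_{b<a}R_{ab}f^{[b]}, \tag{19}$$

with smooth matrices $R_{ab}(t)$. A smooth left inverse of the stacked observability matrices gives $O_\nu=\sum_{a<\nu}\gamma_aO_a$. Eliminating $w^{[0]}$ yields

$$w_o^{[\nu]}-\sum_{a<\nu}\gamma_aw_o^{[a]}=\sum_{b<\nu}N_bf^{[b]}. \tag{20}$$

For actual signals we write this as $Kw_o=Nf$. Here $K$ is a differential operator of order $\nu$ with leading coefficient 1, and $N$ has order at most $\nu-1$.

**The rule.** Let $\mathscr L^{-1}$ be the low-pass filter with zero initial state, and let $N^i$ be the $i$-th column of $N$. Define the update in a trial by

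$$\int_0^T\zeta^{\rm T}\,\mathscr L^{-m}N^ir_j\,dt,\qquad \zeta=\mathscr L^{-m-1}Ke^*. \tag{21}$$

Expand $Ky=\sum_{a\le\nu}\mathscr L^a(K_ay)$, with $K_\nu=1$, and $N^ir_j=\sum_{a<\nu}\mathscr L^a(n_{ia}r_j)$. All signals vanish near time zero, so $\zeta$ has the form of Eq. 8 with order $\nu-1-m$.

The terms of $\mathscr L^{-m}N^ir_j$ with $a<m$ are produced by a cascade of $m$ low-pass filters, each of dimension $p$. This takes $pm$ traces. In a steady context the $n_{ia}$ are constant, and the $m$ traces $\mathscr L^{-1}r_j,\dots,\mathscr L^{-m}r_j$ suffice.

In the terms with $a\ge m$, integration by parts moves at most $\nu-1-m$ derivatives onto $\zeta$. Hence Eq. 21 is the update of a real-time rule with $k=2(\nu-1-m)$.

**Convergence.** Since $N\xi=Ke^*$, taking $P=1$ gives

$$Q_1(\xi)=\int_0^T\zeta^{\rm T}(\zeta+\dot\zeta)\,dt\ge\|\zeta\|^2.$$

The operator $\mathscr L^{-\nu}K$ is the identity plus a Volterra operator with bounded kernel, so it has a bounded inverse on $L^2(0,T)$. Because $\mathscr L^{-\nu}Ke^*=\mathscr L^{-(\nu-1-m)}\zeta$, we get $\|e^*\|=O(\|\zeta\|)$.

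On each task, therefore, $d|V|^2/ds\le-c\,C(V)$ for some $c>0$. The weights stay bounded, and the cost is integrable with a bounded derivative. It tends to zero. This proves (ii), and the case $m=0$ completes (i). ∎

### Instability in the chain of two neurons

Identify the rates with the complex signal $x=\exp(\mathrm it)+\exp(7\mathrm it)$, and the rows of $V$ with complex numbers $v_h,v_o$ such that $\xi=\mathrm{Re}(vx)$. Put $s_1=1+\mathrm i$ and $s_2=1+7\mathrm i$. At the two frequencies, the network and the error circuit have responses $G_a=(s_a^{-2},s_a^{-1})$ and $B_a=(s_a^2,s_a)^{\rm T}$. Averaging over a period gives

$$\dot v=-\tfrac\eta2(B_1G_1+B_2G_2)v.$$

The matrix in parentheses has the same eigenvalues as $(G_aB_b)_{a,b}$. These are $2\pm(z^{1/2}+z^{-1/2})$ with $z=s_2/s_1=4+3\mathrm i$. Since $z^{1/2}=(3+\mathrm i)/\sqrt2$, one of them has real part $2-9\sqrt2/5<0$.

### Proving Theorem 3 (real-time learning of hidden dynamics)

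Under the hypotheses, all coefficients in Eqs 19 and 20 are bounded uniformly in time.

**(i)** At the teacher's weights and true voltage derivatives, all mismatches in Eq. 11 vanish. Their Jacobian $M(t)$ with respect to $\mathbf h$ is the map $\mathbf w\mapsto\mathbf f$ above, restricted to vectors with zero output components. For such vectors, Eq. 19 and (a) bound $w^{[0]}$, and hence $\mathbf w$, by a constant times $|\mathbf f|$. The Hessian $M^{\rm T}M$ is thus uniformly positive definite.

The Lagrangian is a fixed smooth function of $\mathbf h$, the weights and the supplied derivatives, and the teacher's values lie in a bounded set. The implicit function theorem gives a unique nearby stationary point, with bounds uniform in time. Equation 12 preserves $\partial L/\partial\mathbf h=0$, so

$$\frac{dL}{d\mathsf W}=\frac{\partial L}{\partial\mathsf W}=-\sum_ae^{[a]}\mathsf r^{[a]\,\rm T}.$$

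This holds while the weights stay near $\mathsf W^*$, which (ii) guarantees for all times.

**(ii)** Put $V=\mathsf W^*-\mathsf W$. For fixed $V$, let $\boldsymbol\xi$ collect $V\mathsf r^*$ and its first $\nu-1$ derivatives. Let $\Gamma(t)V$ be the component of $\boldsymbol\xi$ orthogonal to the range of $M(t)$. At the moving equilibrium $L=\frac12|\Gamma V|^2+O(|V|^3)$, and

$$\dot V=-\eta\,\Gamma^{\rm T}\Gamma V+O(|V|^2) \tag{22}$$

uniformly in time.

We first show that $\Gamma$ inherits the excitation in (b). Fix $V$ and an interval of length $T_0$, and set $X=\int|\Gamma V|^2dt$. Write $\Gamma V=\boldsymbol\xi-M\mathbf g$, where $\mathbf g(t)$ has zero output components. Choose $t_1$ in the interval with $|\Gamma(t_1)V|^2\le X/T_0$, and solve $\mathscr Aw=V\mathsf r^*$ with $w(t_1)=g^{[0]}(t_1)$.

At $t_1$, the derivatives of $w$ minus $\mathbf g$ form a vector whose zeroth entry vanishes and whose image is $\Gamma V$. By Eq. 19, the derivatives of $w_o$ up to order $\nu-1$ are $O(\sqrt X)$ there. The right-hand side of Eq. 20 vanishes on the range of $M$, so $|Kw_o|=O(|\Gamma V|)$ throughout the interval. Grönwall's inequality gives $\int|w_o|^2dt=O(X)$. By (b), $X\ge c'|V|^2$ with a uniform $c'>0$.

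Now let $V(t)$ solve the linear part of Eq. 22 on $[t_0,t_0+T_0]$. Put $Y=\int|\Gamma(t)V(t)|^2dt$, and let $\mu$ bound the operator norm of $\Gamma$. Then $|V|^2$ decreases by $2\eta Y$, while $|V(t)-V(t_0)|\le\eta\mu\sqrt{T_0Y}$. Applying the excitation bound to $V(t_0)$ gives

$$\sqrt{c'}\,|V(t_0)|\le(1+\eta\mu^2T_0)\sqrt Y.$$

So $|V|$ contracts by a fixed factor on every such interval, and the linear system is uniformly exponentially stable. By variation of constants, the quadratic remainder in Eq. 22 preserves exponential convergence for small initial $V$.

**(iii)** The stationary point and the weight dynamics depend smoothly on the supplied derivatives. Errors of size $\delta$ therefore add a term $O(\delta)$ to Eq. 22. Variation of constants keeps $V$ small and gives $\limsup|V|=O(\delta)$. ∎
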